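# Optimal search as regularized policy optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaZero allocates its simulations with a handcrafted formula. Grill et al. (2020) showed that the resulting visit counts approximately solve a policy optimization problem regularized by a reversed KL divergence. We explain why a search should solve this particular problem, for a decision with $K$ actions and $N$ simulations of noise level $\sigma$, when $K$ and $N/K$ are large. We prove that the minimax simple regret is $(1+o(1))\,\sigma\sqrt{K/(eN)}$, and that AlphaZero's formula attains it, constant included, without knowing $N$. We also prove that every algorithm for finding an action that leads by a given margin is matched, action by action, by AlphaZero with a suitable prior. Finally, we prove a converse. Under Gaussian noise and a balance condition, any algorithm as accurate as AlphaZero must solve the same regularized problem, and must make almost the same visits.

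## 1 Introduction

Monte-Carlo tree search (MCTS) spends a budget of simulations in order to choose one action. Its most successful variants, AlphaZero and MuZero (Silver et al., 2018; Schrittwieser et al., 2020), use a selection formula that was designed by hand. Grill et al. (2020) gave this formula a meaning: its visit distribution tracks the solution of a regularized policy optimization problem.

That interpretation does not say whether the formula is a good one. Other $f$-divergences yield other formulas in the same way, including UCT (Kocsis and Szepesvári, 2006). It is also commonly argued that such formulas target cumulative regret, whereas only the final decision matters at the root. For this reason they are often replaced there by best-arm identification methods (Tolpin and Shimony, 2012; Danihelka et al., 2022).

Our main contribution is that, with many actions and noisy simulations, AlphaZero's formula is *asymptotically optimal for the final decision*, among all algorithms and including the constant. This also determines the minimax simple regret of many-armed bandits, which to our knowledge was known only up to a constant factor. Our second contribution is a *converse* to the result of Grill et al.: optimality forces the visit counts to solve their regularized problem. The reversed KL divergence and the $1/\sqrt N$ multiplier can thus be derived from the goal of choosing a good action.

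Section 2 gives the setting and earlier work. Section 3 states the optimality results, first for the uniform prior and then for general priors. Section 4 states the converse and its consequences. The appendices contain all proofs.

## 2 Background

Consider one search node with $K$ actions. The $i$-th simulation of action $a$ returns $X_{a,i}=\mu_a+\xi_{a,i}$, where $\mu_a\in[0,1]$. The noise variables are independent, identically distributed for each $a$, and $\sigma$-sub-Gaussian: $\mathbb E e^{s\xi}\le e^{\sigma^2s^2/2}$ for all real $s$. An instance is *Gaussian* if every $\xi_{a,i}$ is $\mathcal N(0,\sigma^2)$.

An algorithm runs $N$ simulations, chosen adaptively and possibly at random, and then plays an action $\hat a$. Its *simple regret* is $\max_a\mu_a-\mathbb E\mu_{\hat a}$.

### 2.1 AlphaZero

Let $n_a$ be the number of simulations of $a$ so far and $Q_a$ their average. While $n_a=0$, $Q_a$ is a fixed number in $[0,1]$. Given a prior $\pi$ and a constant $c$, AlphaZero next simulates

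$$\arg\max_a\left[Q_a+c\,\pi_a\frac{\sqrt{\sum_b n_b}}{1+n_a}\right],\tag{1}$$

with ties broken by any rule based on the past. At the end, it samples from the *visit distribution* $\hat\pi_a\triangleq n_a/N$ or plays the most visited action.

Eq. 1 descends from an algorithm of Rosin (2011). Shah et al. (2020) analyze tree search with a different polynomial bonus. Simchi-Levi et al. (2022) show that a bonus of order $\sqrt{N\log N}/n_a$ gives light-tailed cumulative regret, optimal in the worst case up to logarithmic factors.

### 2.2 Policy optimization

For $\mathbf q\in\mathbb R^K$ and $\lambda>0$, Grill et al. (2020) consider the maximizer over the simplex

$$\bar\pi(\mathbf q)\triangleq\arg\max_{\mathbf y}\left[\mathbf q^{\mathsf T}\mathbf y-\lambda\sum_a\pi_a\log\frac{\pi_a}{y_a}\right],\qquad \bar\pi_a(\mathbf q)=\frac{\lambda\pi_a}{\alpha-q_a},\tag{2}$$

where $\alpha>\max_a q_a$ is the normalizing constant. They take $\mathbf q=(Q_a)_a$ and $\lambda=c\sqrt N/(K+N)$. They show that Eq. 1 moves $\hat\pi$ toward $\bar\pi$, and bound the distance between the two when $\bar\pi$ is held fixed.

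### 2.3 Selecting the best action

The minimax simple regret has order $\sigma\sqrt{K/N}$ (Audibert and Bubeck, 2009; Bubeck et al., 2009). Adusumilli (2022) found the exact constant for two actions, and Kato (2025) studies constants for two-stage designs with a fixed number of actions.

For many actions with returns in $[0,1]$, Hassidim et al. (2020) find an $\varepsilon$-optimal action with about $K\log(1/\delta)/(2\varepsilon^2)$ samples when the failure probability $\delta$ is small. The uniform case of our Theorem 2 has the same constant. The minimax regret, however, is decided at $\delta=e^{-1/2}$. For cumulative regret, Lattimore (2015) describes the cost of favoring some actions, up to constant factors.

Our proofs build on three earlier ideas. The first is the optimality of the sequential probability ratio test (Wald and Wolfowitz, 1948). The second is its use to find a good alternative among many when the two possible means are known (Posner and Rumsey, 1966; Zigangirov, 1966; Chandrasekaran and Karp, 2014). The third is the analysis of a greedy rule through the running minimum of the best action's score (Li et al., 2023).

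## 3 AlphaZero as optimal search

### 3.1 Notation

We fix $\sigma>0$ and take limits along any sequence with

$$K\to\infty,\qquad N/K\to\infty,\qquad c=\Theta(\sqrt K).\tag{3}$$

No relation between the first two rates is required. All $o(1)$ terms are uniform over instances and actions. We define

$$\lambda\triangleq c/\sqrt N,\qquad B_a\triangleq c\,\pi_a\sqrt N=\lambda N\pi_a .$$

This $\lambda$ agrees with the multiplier of Grill et al. up to a factor $1+o(1)$. Unless a time is specified, $n_a$, $Q_a$ and $\mathbf q=(Q_a)_a$ refer to the end of the search.

### 3.2 A related testing problem

We first describe the mechanism informally. Suppose that we test whether a Gaussian action has mean $\alpha-g$ or $\alpha+g$. The log-likelihood ratio in favor of the lower mean is

$$L_a=\frac{2g}{\sigma^2}\,n_a(\alpha-Q_a).\tag{4}$$

By Eq. 2, the equality $\hat\pi=\bar\pi(\mathbf q)$ says that

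$$n_a(\alpha-Q_a)=B_a\quad\text{for all }a.\tag{5}$$

Solving the regularized problem therefore means simulating each action until the evidence against it reaches a threshold proportional to its prior. This is a one-sided sequential probability ratio test. Since $g$ does not appear in Eq. 5, one rule runs this test for every $g$ at once.

An action of mean $\alpha-g$ is set aside after about $B_a/g$ simulations. An action of mean $\alpha+g$ is wrongly set aside with probability about $\exp(-2gB_a/\sigma^2)$. The level $\alpha$ need not be known, because Eq. 1 adjusts it until the budget is spent.

### 3.3 AlphaZero attains the minimax regret

Grill et al. observe that visit counts are slow to reflect a late discovery. We keep the search unchanged and correct for this lag when acting.

**Definition 1 (acting rule).** Call $a$ *well visited* if $\hat\pi_a\ge K^{-1/2}$. If some well-visited action has $Q_a>\mathbf q^{\mathsf T}\hat\pi$, play the well-visited action with the largest Q-value. Otherwise, sample from $\hat\pi$.

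**Theorem 1.** *Let $K\to\infty$ and $N/K\to\infty$.*

*(i) Search with Eq. 1, the uniform prior and $c=\sigma\sqrt K/2$, and act as in Definition 1. On every instance, the simple regret is at most*

$$(1+o(1))\,\sigma\sqrt{\frac{K}{eN}}.$$

*(ii) Every algorithm has simple regret at least $(1-o(1))\,\sigma\sqrt{K/(eN)}$ on some Gaussian instance.*

To see where the constant comes from, let one action have mean $g$ and all others mean $0$. Until the good action is found, the others share the budget, which puts the final level at $\alpha\approx\lambda$. The regret is then about $g\exp(-2(g-\lambda)\lambda N/(K\sigma^2))$. Maximizing over $g$ and minimizing over $\lambda$ gives $g=2\lambda=\sigma\sqrt{K/N}$. The main work in Appendix A.3 is to show that no other configuration of means is worse.

**Remark.** The algorithm in (i) does not use $N$, while the algorithms in (ii) may. Not knowing the budget therefore costs nothing, even in the constant. For returns in $[0,1]$, the same proof gives the minimax regret $(1+o(1))\sqrt{K/(4eN)}$, attained with $c=\sqrt K/4$.

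### 3.4 Generalization to other priors

A nonuniform prior makes some actions easier to find and others harder. We describe this trade-off in the formulation of Bechhofer (1954). For any algorithm, let $\delta_a$ be the supremum of $\mathbb P(\hat a\ne a)$ over the instances in which $\mu_a\ge\mu_b+2\lambda$ for all $b\neq a$.

In Theorems 2 and 3, *AlphaZero* means searching with Eq. 1 and playing the most visited action.

**Theorem 2.** *Assume Eq. 3.*

*(i) If $\max_a\pi_a\to0$, then AlphaZero satisfies, for every $a$,*

$$\delta_a\le\exp(-2c^2\pi_a/\sigma^2)+o(1).$$

*(ii) For every algorithm, there is a prior $\pi$ with $\max_a\pi_a\to0$ such that, for every $a$,*

$$\delta_a\ge\exp(-2c^2\pi_a/\sigma^2)-o(1).$$

However an algorithm chooses to favor some actions, AlphaZero with a suitable prior does asymptotically as well on all actions simultaneously.

## 4 Regularized policy optimization is necessary

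### 4.1 Optimal algorithms solve the regularized problem

**Definition 2 (balanced instance).** A Gaussian instance $\mu\in[0,1/2]^K$ and a prior $\pi$ are *balanced* if all entries of $\pi$ and of $\bar\pi(\mu)$ are within a fixed constant factor of $1/K$.

For a balanced pair, let $\alpha$ be the normalizing constant of $\bar\pi(\mu)$, and set

$$g_a\triangleq\alpha-\mu_a,\qquad h_a\triangleq 2g_aB_a/\sigma^2 .$$

Let $\mu^a$ be the instance obtained by raising the mean of $a$ from $\alpha-g_a$ to $\alpha+g_a$, which makes $a$ the best action. For any algorithm, let $\epsilon_a$ be its probability of not playing $a$ on $\mu^a$.

**Theorem 3.** *Assume Eq. 3 and let $(\mu,\pi)$ be balanced. AlphaZero satisfies $\epsilon_a\le e^{-h_a}+o(1)$ for every $a$. Conversely, any algorithm that satisfies these bounds has the following properties.*

*(i) It does not improve on them: $\frac1K\sum_a|\epsilon_a-e^{-h_a}|\to0$.*

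*(ii) On the instance $\mu$, its visit counts and Q-values satisfy Eq. 5, in the sense that*

$$\sum_a\mathbb E\,\big|n_a(\alpha-Q_a)-B_a\big|=o(\lambda N).\tag{6}$$

*Moreover, there is a random set $A$ of actions such that $\pi(A)\to1$ and $\|\hat\pi-\bar\pi^A(\mathbf q)\|_1\to0$ in probability. Here $\bar\pi^A$ solves Eq. 2 restricted to $A$.*

*(iii) If it reads the same returns $(X_{a,i})$ from $\mu$ as AlphaZero, then $\mathbb E\|\hat\pi-\hat\pi^{\mathrm{AlphaZero}}\|_1\to0$.*

The set $A$ allows for an algorithm that neglects $o(K)$ random actions, which has no asymptotic cost.

The proof rests on the equality case of Jensen's inequality. The budget fixes a weighted sum of the expectations $\mathbb EL_a$, and $\epsilon_a=\mathbb E[e^{-L_a}\mathbf 1\{\hat a\neq a\}]$. The errors are smallest only when $L_a$ is nearly deterministic, which is Eq. 5.

The next statement assumes only minimax optimality.

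**Corollary 1.** *Suppose that an algorithm has simple regret at most $(1+o(1))\sigma\sqrt{K/(eN)}$ on all Gaussian instances. On any Gaussian instance with equal means in $[0,1/2]$, it satisfies (ii) and (iii) with the uniform prior and $\lambda=\frac\sigma2\sqrt{K/N}$. The empirical distribution of the ratios $\hat\pi_a/\pi_a$ then converges weakly, in probability, to the inverse Gaussian law with mean $1$ and shape $1/4$.*

### 4.2 Algorithmic consequences

**The divergence.** For a strictly convex and continuously differentiable $f$, the first-order condition of the $f$-regularized problem is $Q_a=\alpha'+\lambda'f'(\hat\pi_a/\pi_a)$. In Corollary 1, the ratios $\hat\pi_a/\pi_a$ fill the half-line, and $Q_a=\alpha-\lambda\pi_a/\hat\pi_a+o(\lambda)$ for all but $o(K)$ actions. Comparing the two relations at any three ratios shows that both can hold to this accuracy only if $f'(x)$ is affine in $1/x$. This singles out the reversed KL divergence. In particular, it excludes the Hellinger divergence associated with UCT.

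**Elimination in rounds.** The limit law in Corollary 1 has no atom. An algorithm that gives a fixed positive fraction of the actions the same number of simulations is therefore not minimax optimal. This includes sequential halving (Karnin et al., 2013), which Danihelka et al. (2022) use at the root.

**Deeper trees.** In a deterministic single-agent tree with noisy leaves, the theorems apply with the leaves as actions. Let $\pi(x)$ be the prior probability of reaching node $x$. Summing Eq. 5 over the leaves below an edge gives

$$n(x,a)\,(\alpha-Q(x,a))=\lambda N\,\pi(x)\,\pi(a|x),$$

where $Q(x,a)$ is the usual average backup. Under Eq. 6, the expected errors at any one depth sum to $o(\lambda N)$. This is the first-order condition of Eq. 2 at $x$, with multiplier $\lambda N\pi(x)/N(x)$, where $N(x)$ counts the visits to $x$. AlphaZero instead uses the multiplier $c/\sqrt{N(x)}$. Our results do not cover that recursive search, which can need doubly exponentially many simulations in the depth (Orseau and Munos, 2024).

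**Conclusion.** For one decision among many noisy actions, AlphaZero's formula is asymptotically optimal, and the regularized problem of Grill et al. is a necessary condition for matching it. These results assume independent returns, use $\sigma$ to set $c$, and do not address budgets comparable to $K$. We leave open whether Theorem 1 also holds on Gaussian instances when the most visited action is played.

## References

- Adusumilli, K. (2022). Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.*
- Bubeck, S., Munos, R., and Stoltz, G. (2009). Pure exploration in multi-armed bandits problems. *ALT*.
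- Chandrasekaran, K. and Karp, R. (2014). Finding a most biased coin with fewest flips. *COLT*.
- Danihelka, I., Guez, A., Schrittwieser, J., and Silver, D. (2022). Policy improvement by planning with Gumbel. *ICLR*.
- Grill, J.-B., Altché, F., Tang, Y., Hubert, T., Valko, M., Antonoglou, I., and Munos, R. (2020). Monte-Carlo tree search as regularized policy optimization. *ICML*. arXiv:2007.12509.
- Hassidim, A., Kupfer, R., and Singer, Y. (2020). An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
- Karnin, Z., Koren, T., and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Kato, M. (2025). Minimax and Bayes optimal best-arm identification. Preprint.
- Kocsis, L. and Szepesvári, C. (2006). Bandit based Monte-Carlo planning. *ECML*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Li, Z., Fan, W., and Hong, L. J. (2023). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.
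- Orseau, L. and Munos, R. (2024). Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.
- Posner, E. C. and Rumsey, H. (1966). Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Trans. Inf. Theory*.
- Rosin, C. D. (2011). Multi-armed bandits with episode context. *Ann. Math. Artif. Intell.*
- Schrittwieser, J. et al. (2020). Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*.
- Shah, D., Xie, Q., and Xu, Z. (2020). Non-asymptotic analysis of Monte Carlo tree search. *SIGMETRICS*. arXiv:1902.05213.
- Silver, D. et al. (2018). A general reinforcement learning algorithm that masters chess, shogi, and Go through self-play. *Science*.
- Simchi-Levi, D., Zheng, Z., and Zhu, F. (2022). A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.
- Tolpin, D. and Shimony, S. E. (2012). MCTS based on simple regret. *AAAI*.
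- Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.*
- Zigangirov, K. Sh. (1966). On a problem in optimal scanning. *Theory Probab. Appl.*

## A Derivations for Section 3

### A.1 Four lemmas

Let $n_a(t)$, $S_a(t)$ and $Q_a(t)$ be the count, total return and Q-value of $a$ after $t$ simulations. An action is *selected at time $t$* if it receives simulation $t+1$. Define

$$B_a(t)\triangleq B_a\sqrt{t/N},\qquad \ell_t\triangleq\max_a\left[Q_a(t)+\frac{B_a(t)}{1+n_a(t)}\right],\qquad W_a(t)\triangleq S_a(t)-\mu_an_a(t).$$

We call $\ell_t$ the *level*. It need not be monotone. Let $s(v)$ be the last time $t<N$ with $\ell_t\le v$, or $0$ if there is none.

Let $Q_{a,n}$ be the average of $X_{a,1},\dots,X_{a,n}$, with $Q_{a,0}$ the initial value. We say that $a$ *clears $v$ with bonus $b$* if $Q_{a,n}+b/(1+n)>v$ for all $n\ge0$. These events are independent across actions. Since $B_a(t)$ increases with $t$,

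$$\text{if some }a\text{ clears }v\text{ with bonus }u_1B_a,\text{ then }\sqrt{s(v)/N}\le u_1.\tag{7}$$

Discretization errors are controlled by $r_a\triangleq2+\max_{i\le n_a(N)}|\xi_{a,i}|$, where an empty maximum is $0$. Let $R\triangleq\sum_ar_a$. By Hölder's inequality, $R-2K$ is at most $K^{3/4}$ times the $4$-norm of the vector of the $N$ observed noises. Hence

$$\mathbb ER=O(K^{3/4}N^{1/4})=o(\lambda N).\tag{8}$$

Throughout, $\eta\in(0,1/8]$ is fixed while we take the limit in Eq. 3, and is sent to $0$ afterwards. We prove the following lemmas in Appendix A.4.

**Lemma 1.** *Let $p$ be the probability that $a$ fails to clear $\mu_a-x$ with bonus $b$.*

*(a) If $b\ge1$ and $x>0$, then $p\le e^{-bx/\sigma^2}$.*

*(b) If $b\ge0$ and $0<x\le1$, then $p\le e^{-2bx/\sigma^2}+(2\sigma^{-2}+8\sigma^2)\sqrt x$.*

**Lemma 2.** *Let $v\in[-1,2]$ and $Y_a(t)\triangleq B_a(t)+S_a(t)-v\,n_a(t)$.*

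*(a) If $a$ is selected at time $t$, then $S_a(t+1)+B_a(t)\ge n_a(t+1)\,\ell_t-2r_a$.*

*(b) If $s=0$ or $\ell_s\le v$, then $Y_a(s)\le r_a$ for all $a$.*

*(c) $Y_a(N)\ge Y_a(s(v))-3r_a$ for all $a$.*

For a set $G$ of actions, write $n_G(t)\triangleq\sum_{a\in G}n_a(t)$ and

$$D_v(G)\triangleq\sum_{a\in G}\frac{\lambda\pi_a}{\max(v-\mu_a,\ \eta\lambda)}.$$

**Lemma 3.** *Let $v\in[-1,2]$ and $G$ be deterministic. There is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E=o(1)$ such that the following hold for all sets $G'$ of the form $G$, $\{b\}$ or $G\setminus\{b\}$, with $b\in G$. Write $u=\sqrt{s/N}$.*

*(a) If $s=0$ or $\ell_s\le v$, then $n_{G'}(s)/N\ge D_v(G')\,u-\mathcal E$.*

*(b) If $s=s(v)$ and $\mu_a\le v-\eta\lambda$ for all $a\in G$, then*

$$\big(n_{G'}(N)-n_{G'}(s)\big)/N\le D_v(G')(1-u)+\mathcal E.$$

**Lemma 4.** *Suppose that $\max_b\pi_b\to0$. Let $v\in[-1,2]$ be deterministic, and let $G$ be the set of actions other than $a$. Suppose that $\mu_b\le v-\eta\lambda$ for all $b\in G$, and that $D\triangleq D_v(G)\le1-\eta$. If $0<x\le\mu_a-v$ and $x=O(\lambda)$, then $a$ is the unique most visited action except with probability*

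$$\exp\!\big(-2\max(D,\tfrac12)\,B_a\,x/\sigma^2\big)+o(1).$$

We also use two consequences of concavity. For $z,\gamma\in[0,1]$, and for $z_a\ge0$ with $\bar z=\sum_a\pi_az_a$,

$$z^{1-\gamma}\le z+\gamma,\qquad\qquad \sum_a\frac{\pi_az_a}{1+\gamma z_a}\le\frac{\bar z}{1+\gamma\bar z}.\tag{9}$$

### A.2 Proof of Theorem 2

Let $\Lambda\triangleq2c^2/\sigma^2$, so that $2\lambda B_a/\sigma^2=\Lambda\pi_a$ and $\Lambda\to\infty$.

**Proof of (i).** Let $G$ be the set of actions other than $a$. Their means are at most $\mu'\triangleq\mu_a-2\lambda$. Let $v_0=\mu'+\eta\lambda$. We apply Lemma 4 with $x=\mu_a-v$, choosing $v$ as follows.

- If $D_{v_0}(G)\le1-\eta$, take $v=v_0$. Then $\max(D,\frac12)\,x\ge(1-\eta/2)\lambda$.
- Otherwise, take $v>v_0$ with $D_v(G)=1-\eta$. Since $D_v(G)\le\lambda/(v-\mu')$, we have $Dx=2\lambda D-D(v-\mu')\ge(1-2\eta)\lambda$.

In both cases, the error probability is at most $e^{-(1-2\eta)\Lambda\pi_a}+o(1)$. By Eq. 9, this is at most $e^{-\Lambda\pi_a}+2\eta+o(1)$. Let $\eta\to0$. ∎

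**Proof of (ii).** Run the algorithm on the Gaussian instance with all means $0$, and let $\nu_a=\mathbb En_a/N$ and $p_a=\mathbb P(\hat a=a)$. Let $\delta'_a\le\delta_a$ be its error probability when the mean of $a$ alone is raised to $2\lambda$.

By the chain rule, the KL divergence from the law of the first run to that of the second is $N\nu_a(2\lambda)^2/(2\sigma^2)=\Lambda\nu_a$. Data processing for the event $\{\hat a=a\}$ gives

$$(1-p_a)\log(1/\delta_a')\le\Lambda\nu_a+H(p_a),$$

where $H$ is the binary entropy.

Let $\theta=\Lambda^{-1/4}$. Give action $a$ the mass $\min\{(1-2\theta)\nu_a+\theta p_a,\ \theta\}$, and spread the remaining mass uniformly. This defines a positive prior with $\max_a\pi_a\le\theta+1/K$.

If $p_a\ge\theta$, or if the minimum equals $\theta$, then $\Lambda\pi_a\ge\sqrt\Lambda$ and the claim is trivial. Otherwise,

$$\log(1/\delta'_a)\le\frac{\Lambda\pi_a}{(1-\theta)(1-2\theta)}+\frac{H(\theta)}{1-\theta}.$$

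Eq. 9 then gives $\delta'_a\ge e^{-\Lambda\pi_a}-o(1)$. ∎

### A.3 Proof of Theorem 1

Here $c=\sigma\sqrt K/2$. Thus $2\lambda=\sigma\sqrt{K/N}$, and the claimed regret is $2\lambda e^{-1/2}$.

**Proof of (ii).** We have $\Lambda=K/2$, and the prior just constructed has an action with $\pi_a\le1/K$. For this action, $\delta'_a\ge e^{-1/2}-o(1)$, and each error costs $2\lambda$. ∎

For returns in $[0,1]$, take $\sigma=1/2$ and use Bernoulli means $1/2$ and $1/2+2\lambda$. This changes the divergence only by a factor $1+o(1)$.

**Proof of (i).** All actions have the same $B_a=B=\sigma^2/(4\lambda)$, and we write $B(t)$ for $B_a(t)$. Sort the means as $\mu_1\ge\mu_2\ge\cdots$ and let $m=\lceil\eta^{-1/2}\rceil$.

Let $\mathcal A$ be the set of all actions. The continuous function $v\mapsto D_v(\mathcal A)$ equals $1/\eta$ at $0$ and is at most $1$ at $\mu_1+\lambda$. Choose $\beta_0\in[0,\mu_1+\lambda]$ with $D_{\beta_0}(\mathcal A)=1+\eta$, and set

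$$\beta\triangleq\max\{\beta_0,\ \mu_m,\ \mu_1-\lambda/\eta\},\qquad\beta'\triangleq\beta+4\eta\lambda .$$

These numbers are deterministic, and $\beta\le\mu_1+\lambda$. We show that sampling from $\hat\pi$ is worth at least about $\beta-\lambda$, and then bound the probability of missing the actions above $\beta'$.

*Step 1: the value of the visit distribution.* Let $\bar Q=\mathbf q^{\mathsf T}\hat\pi$. We claim that

$$\mathbb E(\beta-\lambda-\bar Q)_+\le\big(O(\sqrt\eta)+o(1)\big)\lambda.\tag{10}$$

Let $\underline\ell_t=\min_{t\le t'<N}\ell_{t'}$. Apply Lemma 2(a) at the last selection of each visited action. The level at that time is at least $\underline\ell_t$ for every time $t$ at which the action was selected. Summing over actions gives $N\bar Q\ge\sum_{t<N}\underline\ell_t-\lambda N-2R$. By Eq. 8, it remains to bound

$$\frac1N\sum_{t<N}\mathbb E(\beta-\underline\ell_t)_+ .$$

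Every level is at least the unweighted average of the current Q-values, hence at least $\beta-R/K$. So the times $t<4K/\sigma^2$ contribute $O(\mathbb ER/N)=o(\lambda)$.

For $t\ge4K/\sigma^2$, we have $B(t)\ge1$. Set $\rho_t=\sigma^2/B(t)=4\lambda\sqrt{N/t}$. If $\underline\ell_t\le\mu_j-x$, then each action $a\le j$ fails to clear $\mu_a-x$ with bonus $B(t)$. By Lemma 1(a) and independence,

$$\mathbb P(\underline\ell_t\le\mu_j-x)\le e^{-jx/\rho_t}\qquad\text{for all }x>0.\tag{11}$$

With $j=1$, this gives $\mathbb E(\beta-\underline\ell_t)_+\le\lambda+\rho_t$. So the remaining times $t<\eta N$ contribute at most $(\eta+8\sqrt\eta)\lambda$.

For $t\ge\eta N$, we have $\rho_t\le4\lambda/\sqrt\eta$. Treating the three terms in the definition of $\beta$ separately and integrating Eq. 11,

$$\mathbb E(\beta-\underline\ell_t)_+\le\mathbb E(\beta_0-\underline\ell_t)_++\rho_t/m+\rho_t\,e^{-1/(4\sqrt\eta)}.$$

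Since $\frac1N\sum_{1\le t<N}\rho_t\le8\lambda$, the last two terms contribute $O(\sqrt\eta)\lambda$.

For the first term, suppose that $\ell_s\le\beta_0$ for some $\eta N\le s<N$. Lemma 3(a) with $G=\mathcal A$ gives $u^2\ge(1+\eta)u-\mathcal E$. Hence $\mathcal E\ge\eta u\ge\eta^{3/2}$, an event of probability $o(1)$. Also, $\mathbb E(\beta_0-\underline\ell_t)_+^2=O(\lambda^2/\eta)$ by Eq. 11. By Cauchy–Schwarz, the first term is $o(\lambda)$, uniformly in $t\ge\eta N$. This proves Eq. 10.

*Step 2: the best well-visited action.* Let $U$ be the largest mean of a well-visited action, or $-\infty$ if there is none. Let $\kappa=(1-\eta)/(2\lambda)$. We claim that, for every deterministic $y\in[\beta',\mu_1]$,

$$\mathbb P(U\le y)\le e^{\sqrt\eta}\exp\Big(-\kappa\sum_a(\mu_a-y)_+\Big)+o(1).\tag{12}$$

Let $v=y+\eta\lambda$ and $G=\{a:\mu_a\le y\}$. Fewer than $m$ actions lie outside $G$. For $a\ge m$, we have $\mu_a\le\beta$, so

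$$v-\mu_a\ge\max(\beta_0-\mu_a,\ \eta\lambda)+4\eta\lambda .$$

Apply Eq. 9 with $z_a=\lambda/\max(\beta_0-\mu_a,\eta\lambda)$, $\bar z=1+\eta$ and $\gamma=4\eta$. For large $K$, this gives

$$D_v(G)\le\frac{1+\eta}{1+4\eta}+\frac m{\eta K}\le1-\eta .$$

Suppose that some action clears $v$ with bonus $(1-\eta)B$. Then $u=\sqrt{s(v)/N}\le1-\eta$ by Eq. 7. By Lemma 3(b), the fraction of the budget spent outside $G$ is at least

$$1-u^2-(1-\eta)(1-u)-\mathcal E=(1-u)(u+\eta)-\mathcal E\ge\eta-\mathcal E .$$

The last inequality holds because $(1-u)(u+\eta)$ is concave and equals $\eta$ at both ends of $[0,1-\eta]$. If also $\mathcal E\le\eta/2$, then some $a\notin G$ has $\hat\pi_a\ge\eta/(2m)\ge K^{-1/2}$, and so $U>y$.

Fewer than $m$ actions have $\mu_a>v$, and each of them has $\mu_a-v\le\lambda/\eta=o(1)$. Lemma 1(b) and independence therefore give

$$\mathbb P(U\le y)\le\exp\Big(-\kappa\sum_a(\mu_a-v)_+\Big)+o(1).$$

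Replacing $v$ by $y$ changes the exponent by at most $\kappa m\eta\lambda\le\sqrt\eta$. This proves Eq. 12.

*Step 3: the acting rule.* Definition 1 chooses, among $\hat\pi$ and the well-visited actions, the candidate with the largest estimated value. Let $\zeta$ be the largest estimation error among these candidates.

For $\hat\pi$, the error is $|\sum_aW_a(N)|/N$, whose mean is at most $\sigma/\sqrt N$. For the actions, let $M=N/\sqrt K$. When $n\ge M$, we have $xn\ge xM/2+xn/2$. Eq. 15 below and a union bound then give

$$\mathbb P\big(\exists a,\ \exists n\ge M:\ |Q_{a,n}-\mu_a|\ge x\big)\le2Ke^{-Mx^2/(2\sigma^2)}.$$

Hence $\mathbb E\zeta=O(\sqrt{\log K/M})=o(\lambda)$. The chosen candidate has true value at least $\max(U,\bar Q)-2\zeta$. By Eq. 10, the simple regret is at most

$$\mathbb E\big[\mu_1-\max(U,\ \beta'-\lambda)\big]+\big(O(\sqrt\eta)+o(1)\big)\lambda.\tag{13}$$

*Step 4: one good action is the worst case.* Let $k<m$ be the number of means above $\beta'$. If $k=0$, the expectation in Eq. 13 is at most $\lambda<2\lambda e^{-1/2}$.

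Otherwise, for $1\le j\le k$, set $y_j=\max(\mu_{j+1},\beta')$ and $d_j=\kappa(\mu_j-y_j)\ge0$. Since $U$ is one of the means or $-\infty$,

$$\mu_1-\max(U,\beta'-\lambda)\le\sum_{j=1}^k(\mu_j-y_j)\mathbf 1\{U\le y_j\}+\lambda\mathbf 1\{U\le y_k\}.$$

We have $\kappa\sum_a(\mu_a-y_j)_+=\sum_{i\le j}i\,d_i$. We also have $\kappa\lambda\le1/2$ and $\sum_j(\mu_j-y_j)\le\lambda/\eta$. By Eq. 12, the expectation in Eq. 13 is therefore at most $e^{\sqrt\eta}\,T_1/\kappa+o(\lambda)$, where

$$T_{k+1}=\tfrac12,\qquad T_j=e^{-jd_j}(d_j+T_{j+1}).\tag{14}$$

Because $d+\frac12\le\frac12e^{2d}$, backward induction gives $T_j\le\frac12$ for all $j\ge2$. It follows that

$$T_1\le\max_{d\ge0}\ e^{-d}\big(d+\tfrac12\big)=e^{-1/2}.$$

The simple regret is thus at most $2\lambda e^{-1/2}(1+O(\sqrt\eta)+o(1))$. Let $\eta\to0$. ∎

### A.4 Proofs of Lemmas 1 to 4

**Proof of Lemma 1.** Let $Z_n=\sum_{i\le n}\xi_{a,i}$. The process $\exp(-2x(Z_n+xn)/\sigma^2)$ is a nonnegative supermartingale. Ville's inequality gives, for $b',x\ge0$,

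$$\mathbb P(\exists n:\ Z_n\le-b'-xn)\le e^{-2b'x/\sigma^2}.\tag{15}$$

The same bound holds for $-Z_n$.

If $b\ge1$, failure cannot occur at $n=0$. Failure at $n\ge1$ means that $Z_n\le-xn-bn/(n+1)$. Since $n/(n+1)\ge1/2$, Eq. 15 proves (a).

In (b), the bound is at least $1$ when $b\le x^{-1/2}$, so let $b>x^{-1/2}\ge1$. Failure at some $n\ge b$ implies $Z_n\le-(b-1)-xn$. This has probability at most

$$e^{-2(b-1)x/\sigma^2}\le e^{-2bx/\sigma^2}+2x/\sigma^2.$$

Failure at some $1\le n<b$ implies $Z_n\le-b/2\le-b/4-n/4$. This has probability at most $e^{-b/(8\sigma^2)}\le8\sigma^2\sqrt x$. ∎

**Proof of Lemma 2.** Every observed return and every Q-value of $a$ is within $r_a$ of every point of $[-1,2]$.

(a) Let $n=n_a(t)$ and let $X$ be the new return. Then

$$(n+1)\ell_t=(n+1)Q_a(t)+B_a(t),\qquad S_a(t+1)=(n+1)Q_a(t)+X-Q_a(t).$$

The claim follows from $|X-Q_a(t)|\le2r_a$.

(b) We have $Y_a(0)=0$. If $\ell_s\le v$, then $(1+n_a(s))(Q_a(s)-v)+B_a(s)\le0$. This says that $Y_a(s)\le v-Q_a(s)\le r_a$.

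(c) Let $s=s(v)$, so that $\ell_t>v$ for $s<t<N$. If $a$ is selected at such a time, apply (a) at the last one. This gives $Y_a(N)\ge-2r_a$, which is at least $Y_a(s)-3r_a$ by (b). Otherwise, $a$ receives at most one of the last $N-s$ simulations, and $Y_a(N)\ge Y_a(s)-r_a$. ∎

**Proof of Lemma 3.** Let $w_a=1/\max(v-\mu_a,\eta\lambda)$, and note that

$$Y_a(t)=B_a(t)+W_a(t)-(v-\mu_a)n_a(t).$$

Under the hypotheses of (a) and (b) respectively, Lemma 2(b) and Lemma 2(c) give, for $a\in G$,

$$n_a(s)\ge w_a\big(uB_a+W_a(s)-r_a\big),$$

$$n_a(N)-n_a(s)\le w_a\big((1-u)B_a+W_a(N)-W_a(s)+3r_a\big).$$

Summing over $G'$ proves both claims, with

$$N\mathcal E\triangleq2\max_{t\le N}\Big|\sum_{a\in G}w_aW_a(t)\Big|+\frac{2\max_{a,\,t\le N}|W_a(t)|+3R}{\eta\lambda}.$$

The weights are deterministic, so the weighted sum is a martingale. By Doob's inequality, its maximum absolute value has mean at most $2\sigma\sqrt N/(\eta\lambda)$. Similarly,

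$$\mathbb E\max_{a,t}W_a(t)^2\le\sum_a4\sigma^2\,\mathbb En_a=4\sigma^2N.$$

Hence $\mathbb E\mathcal E\le(8\sigma\sqrt N+3\,\mathbb ER)/(\eta\lambda N)$. This is $o(1)$ by Eq. 8 and because $\lambda\sqrt N=c\to\infty$. ∎

**Proof of Lemma 4.** Let $u_1=\max(D,\frac12)$. By Lemma 1(b), $a$ clears $v$ with bonus $u_1B_a$ except with the stated probability. Suppose that it does. Let $s=s(v)$, so that $u=\sqrt{s/N}\le u_1$.

Lemma 3(b), applied to $G$, gives

$$n_a/N\ge1-u^2-D(1-u)-\mathcal E.$$

For $b\in G$, let $D_b=D_v(\{b\})\le\pi_b/\eta$. Apply Lemma 3(a) to $G\setminus\{b\}$ and Lemma 3(b) to $\{b\}$. This gives

$$n_b/N\le\big[u^2-(D-D_b)u+\mathcal E\big]+\big[D_b(1-u)+\mathcal E\big].$$

Subtracting,

$$(n_a-n_b)/N\ge1-D+2u(D-u)-\pi_b/\eta-3\mathcal E.$$

If $u\le D$, then $1-D+2u(D-u)\ge\eta$. Otherwise $D<u\le\frac12$, and the same expression is at least $1-u\ge\frac12$. So $n_a>n_b$ for all $b\ne a$, outside an event of probability $o(1)$. ∎

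## B Derivations for Section 4

### B.1 Proof of Theorem 3

Balance and Eq. 3 give

$$g_a=\Theta(\lambda),\qquad h_a=\Theta(1),\qquad\omega_a\triangleq\frac{\sigma^2}{2g_a^2}=\Theta(N/K).$$

**The bound for AlphaZero.** Work on $\mu^a$, and let $G$ be the set of actions other than $a$. Take $\eta$ small enough that $g_b>2\eta\lambda$ for all $b$. Then $D_\alpha(G)=1-\bar\pi_a(\mu)=1-o(1)$. Eq. 9 with $z_b=\lambda/g_b$ gives

$$D_{\alpha+2\eta\lambda}(G)\le\frac1{1+2\eta}\le1-\eta.$$

So some $v\in[\alpha,\alpha+2\eta\lambda]$ has $D_v(G)=1-\eta$. Lemma 4 with $x=g_a-2\eta\lambda$ gives $\epsilon_a\le e^{-(1-O(\eta))h_a}+o(1)$. Let $\eta\to0$.

**An identity for all algorithms.** From now on, expectations are taken under $\mu$. The log-likelihood ratio of the whole run under $\mu$ against $\mu^a$ is $L_a$ from Eq. 4, with $g=g_a$. Therefore

$$\mathbb Ee^{-L_a}=1,\qquad\epsilon_a=\mathbb E\big[e^{-L_a}\mathbf 1\{\hat a\ne a\}\big],\qquad\omega_a\,\mathbb EL_a=\mathbb En_a .$$

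Also, $\sum_a\omega_ah_a=\sum_aB_a/g_a=N$ by the definition of $\alpha$. So the deviations $x_a\triangleq L_a-h_a$ satisfy $\sum_a\omega_a\mathbb Ex_a=0$. With $\varphi(x)\triangleq e^{-x}-1+x\ge0$, we obtain

$$\sum_a\omega_a\big(e^{h_a}\epsilon_a-1\big)=\mathbb E\sum_{a\ne\hat a}\omega_a\varphi(x_a)+\mathbb E\big[\omega_{\hat a}(x_{\hat a}-1)\big].\tag{16}$$

By Jensen's inequality,

$$\mathbb E\max_a(-L_a)_+\le\log\mathbb E\Big[1+\sum_ae^{-L_a}\Big]=\log(K+1).$$

Since $x-1=|x|-2(-x)_+-1$, the last term of Eq. 16 is at least $\mathbb E[\omega_{\hat a}|x_{\hat a}|]-O(N\log K/K)$.

**Proof of (i).** By the last bound, the left side of Eq. 16 is at least $-o(N)$. By hypothesis, its positive terms sum to $o(N)$. So its negative terms also sum to $o(N)$ in absolute value. Since $\omega_ae^{h_a}=\Theta(N/K)$, this is (i). ∎

**Proof of (ii).** The left side of Eq. 16 is $o(N)$, so

$$\mathbb E\sum_{a\ne\hat a}\varphi(x_a)+\mathbb E|x_{\hat a}|=o(K).$$

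For every $\gamma>0$, there is a constant $C_\gamma$ such that $|x|\le\gamma+C_\gamma\varphi(x)$ for all real $x$. Hence $\sum_a\mathbb E|x_a|=o(K)$. Since $n_a(\alpha-Q_a)-B_a=B_ax_a/h_a$, this proves Eq. 6.

Let $A\triangleq\{a:|x_a|\le\theta h_a\}$. By Markov's inequality, we can choose $\theta\to0$ slowly enough that $\mathbb E|A^c|=o(K)$. Then $\pi(A)\to1$ in probability.

Define

$$L_{a,n}\triangleq\frac{2g_a}{\sigma^2}\sum_{i\le n}(\alpha-X_{a,i}),\qquad\tau_a\triangleq\min\{n:L_{a,n}\ge(1-\theta)h_a\}.$$

Since $L_a=L_{a,n_a}$, we have $n_a\ge\tau_a$ for all $a\in A$.

The variable $L_{a,n}$ is Gaussian with mean $n/\omega_a$ and variance $2n/\omega_a$. Markov's inequality for $e^{-L_{a,n}/2}$ gives

$$\mathbb P(\tau_a>n)\le e^{h_a/2-n/(4\omega_a)}.$$

Thus $\mathbb E\tau_a^2=O(N^2/K^2)$, and Cauchy–Schwarz gives $\mathbb E\sum_{a\notin A}\tau_a=o(N)$. By Wald's identity, $\sum_a\mathbb E\tau_a\ge(1-\theta)\sum_a\omega_ah_a=(1-\theta)N$. Therefore

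$$\mathbb E\Big[\sum_{a\in A}(n_a-\tau_a)+\sum_{a\notin A}n_a\Big]=N-\mathbb E\sum_{a\in A}\tau_a\le o(N).$$

All terms on the left are nonnegative, so

$$\mathbb E\,\hat\pi(A^c)\to0\qquad\text{and}\qquad\sum_a\mathbb E|n_a-\tau_a|=o(N).\tag{17}$$

For $a\in A$, we have $Q_a<\alpha$ and

$$y_a\triangleq\frac{\lambda\pi_a}{\alpha-Q_a}=\hat\pi_a\,\frac{h_a}{L_a}=(1+O(\theta))\,\hat\pi_a .$$

Set $y_a=0$ outside $A$. By Eq. 17, $\|\mathbf y-\hat\pi\|_1\to0$ in probability.

The vector $\bar\pi^A(\mathbf q)$ is obtained from $\mathbf y$ by changing $\alpha$ until the entries sum to one. All entries move in the same direction. Hence $\|\bar\pi^A(\mathbf q)-\mathbf y\|_1=|1-\sum_ay_a|$, which tends to $0$ in probability. ∎

**Proof of (iii).** AlphaZero also satisfies the hypothesis. Choose one sequence $\theta$ that is slow enough for both algorithms. The times $\tau_a$ then depend only on the shared returns. Apply Eq. 17 to each algorithm and use the triangle inequality. ∎

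### B.2 Proof of Corollary 1

Take the uniform prior and $c=\sigma\sqrt K/2$. An instance with equal means is balanced, with $g_a=\lambda$, $h_a=1/2$ and $\omega_a=2N/K$. The simple regret on $\mu^a$ is $2\lambda\epsilon_a$. The assumption thus gives $\epsilon_a\le e^{-1/2}+o(1)$, and Theorem 3 applies.

The variables $K\tau_a/N$ are independent and identically distributed. By Donsker's theorem, their law converges to that of the first time a standard Brownian motion with drift $1/2$ reaches $1/2$. This is the inverse Gaussian law with mean $1$ and shape $1/4$. By the law of large numbers, their empirical distribution has the same limit. Finally, Eq. 17 gives

$$\frac1K\sum_a\mathbb E\left|\frac{\hat\pi_a}{\pi_a}-\frac{K\tau_a}N\right|\to0,$$

so the empirical distribution of the ratios $\hat\pi_a/\pi_a$ has this limit as well. ∎
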